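# Feature Unlearning with Shuffling: Exact Rates and an Optimal Shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li and Wang proposed to unlearn a feature by permuting its values across the training set and fine-tuning with the original loss. For a model class of dimension $d$ and $n$ samples, their guarantee places the result within about $(d/n)^{1/4}$ of the model retrained without the feature. We determine how close shuffling can get, for convex classes and strongly convex Lipschitz losses. The worst-case error of a uniformly random shuffle is of order $\sqrt{d/n}$. We then construct a *balanced shuffle* with error of order $\sqrt{d\min\{\Lambda,n\}}/n$, where $\Lambda$ is the maximal leverage of the class. This is $d/n$ when $\Lambda=O(d)$, and in the worst case no permutation does better by more than a constant factor. For classes of smoothness $s>1$, the two rates are $n^{-s/(2s+1)}$ and $n^{-s/(s+1)}$, and both are sharp. The upper bounds hold for every fixed dataset and contain no logarithmic factors in $n$ or $d$.

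## 1 Introduction

Privacy rules and fairness requirements can oblige the owner of a trained model to withdraw one of its inputs. Feature unlearning asks for an updated model that behaves as if it had been trained without that input. Yang, Li and Wang [1] gave a simple method: shuffle the column to be forgotten, then continue training with the same loss.

Their main result [1, Theorem 4.4] compares this model with retraining from scratch. For a $\mu$-strongly convex loss it bounds the distance by $\sqrt{4(3\epsilon_n+\alpha)/\mu}$, where $\epsilon_n$ is a uniform convergence error and $\alpha$ is the optimization error. Since $\epsilon_n$ is normally of order $n^{-1/2}$, the guarantee decays like $n^{-1/4}$. The theorem also assumes that the shuffled feature is independent of the other data, which [1] justifies as $n\to\infty$ for stationary ergodic samples.

We improve this theorem in three ways.

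1. We remove all assumptions on how the data were generated and obtain the correct rate for the uniform shuffle (Theorem 4.4(a)).
2. We show that a better permutation beats the Monte Carlo rate (Theorem 4.4(b)). The permutation is found without being given the retrained model. Fine-tuning still uses one shuffled copy of the data and the original loss. This is our main contribution.
3. We prove matching lower bounds, one of which holds for every permutation (Theorem 5.1).

The table shows the resulting rates for a fixed loss and exact optimization.

| Model class | Bound of [1] | Uniform shuffle (sharp) | Balanced shuffle (optimal over all permutations) |
|---|---|---|---|
| Dimension $d$, leverage $\Lambda\le n$ | $(d/n)^{1/4}$ | $\sqrt{d/n}$ | $\sqrt{d\Lambda}/n$ |
| Smoothness $s>1$ | $n^{-1/4}$ | $n^{-s/(2s+1)}$ | $n^{-s/(s+1)}$ |

## 2 Related Work

Feature unlearning has been approached through influence-function updates [2] and mutual-information penalties [3]. Shuffling followed by refitting also appears as a measure of variable importance [4], and averaging the loss over all pairs of rows and feature values appears in [5]. We know of no guarantee for unlearning by shuffling that improves on [1], and of no lower bound.

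Our analysis of the uniform shuffle combines local Rademacher complexities [6] with a variant of Hoeffding's comparison between sampling with and without replacement [7]; see [8] for an account of permutation processes. We use this comparison only as a tool and claim no novelty for it. We also use offset symmetrization [9] and Oliveira's PAC-Bayesian method for lower tails of quadratic forms [10].

Discrepancy methods are known to beat random sampling for coresets [11], kernel thinning [12], experimental design [13] and the ordering of SGD steps [14]. Those works select, split or reorder fixed examples. A shuffle creates new examples by choosing a perfect matching between rows and feature values. The closest result of that kind is due to Hogan, Scott and Tsarev [15]. If the edges of $K_{n,n}$ carry vectors in the unit ball of $\ell_1^D$, they find a perfect matching whose sum is within $O(D^2)$ of the average. Like them, we relax and then round, and we round with the Gram–Schmidt walk [16]. Optimal unlearning rates need a weighted estimate that does not depend on the ambient dimension. They also need the matching to preserve the curvature of the risk. We prove both below.

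## 3 Defining Feature Unlearning

Fix any dataset $(u_i,z_i,y_i)_{i=1}^n$ with $n\ge4$. Here $z_i$ is the feature, or group of features, to be unlearned, $u_i$ holds the remaining features, and $y_i$ is the label. We identify a model $f$ with the array $f(i,k)=f(u_i,z_k)$ on the grid $[n]^2$. Let $\mathcal F$ be the class used in fine-tuning and $\mathcal G$ the class used in retraining, whose members ignore $z$. We assume the following.

- **(A1)** Each $\ell(\cdot,y_i)$ is differentiable, $\mu$-strongly convex and $L$-Lipschitz on a compact interval $I$. In particular, $I$ has length at most $B:=2L/\mu$.
- **(A2)** $\mathcal F$ is a nonempty closed convex set of $I$-valued arrays.
- **(A3)** $\mathcal G\subseteq\mathcal F$, and $f(\cdot,z_k)\in\mathcal G$ for all $f\in\mathcal F$ and $k\in[n]$.

Assumption (A1) covers the squared and logistic losses with bounded outputs. Assumptions (A2) and (A3) make explicit what is needed for Eqs. (19) and (12) of [1]. They imply that $\mathcal G$ consists of the arrays in $\mathcal F$ that do not depend on $k$.

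For a signed measure $\nu$ on the grid, $\nu h$ denotes the integral of $h$. Put
$$R_\nu(f)=\sum_{i,k}\nu(i,k)\,\ell(f(i,k),y_i),\qquad \ell'_f(i,k)=\partial_1\ell(f(i,k),y_i).$$
Let $Q$ be uniform on the grid, and let $P_\pi$ be uniform on the cells $(i,\pi(i))$. Write $\|\cdot\|_Q$ and $\|\cdot\|_\pi$ for their $L^2$ norms. Then $R_\pi:=R_{P_\pi}$ is the training risk after the shuffle $\pi$. For $g\in\mathcal G$, the retraining risk equals $R_\nu(g)$ for every probability measure $\nu$ with uniform row marginal. Let $\hat g$ minimize it over $\mathcal G$.

**Definition 3.1** (*Unlearning Error*)**.** For $\alpha\ge0$, let
$$\operatorname{Err}_\alpha(\pi)=\sup_{f,g}\ \max\{\|f-g\|_\pi,\ \|f-g\|_Q\}.$$
The supremum is over all $f\in\mathcal F$ with $R_\pi(f)\le\min_{\mathcal F}R_\pi+\alpha$ and all $g\in\mathcal G$ with $R_Q(g)\le R_Q(\hat g)+\alpha$. We call these models $\alpha$-minimizers.

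The first norm is the one in which the strong convexity step of [1] holds. The second tests every observed feature value against every row.

By (A3), $R_Q(f)$ is an average of retraining risks of members of $\mathcal G$. Hence **$\hat g$ minimizes $R_Q$ over all of $\mathcal F$**. Whenever $f_0$ minimizes $R_\nu$ over $\mathcal F$ for a probability measure $\nu$, convexity gives
$$\nu\big(\ell'_{f_0}(f-f_0)\big)\ge0,\qquad R_\nu(f)-R_\nu(f_0)\ge\tfrac\mu2\,\nu\big((f-f_0)^2\big)\qquad(f\in\mathcal F).\tag{1}$$
Let $f_\pi$ minimize $R_\pi$, and put $\operatorname{gap}(\pi)=R_\pi(\hat g)-R_\pi(f_\pi)$. By (1) and the triangle inequality,
$$\operatorname{Err}_\alpha(\pi)\le\sup_f\|f-\hat g\|_Q+\sqrt{2\operatorname{gap}(\pi)/\mu}+2\sqrt{2\alpha/\mu},\tag{2}$$
where $f$ ranges over the $\alpha$-minimizers of $R_\pi$.

Throughout, $C$ denotes a universal constant that may change from line to line, and the $\varepsilon_t$ are independent uniform signs. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

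## 4 Shuffling-based Feature Unlearning with Balanced Permutations

**Approach Overview:** The model $\hat g$ has the same training risk under every shuffle. Any lower risk comes from exploiting the shuffled feature. We therefore start from a uniform shuffle and exchange pairs of values so that the optimal training risk becomes as *large* as possible.

**Describing the Class** Choose functions $\varphi_1,\dots,\varphi_D$ that are orthonormal in $L^2(Q)$, and numbers $a_j\in(0,\infty]$, such that
$$\mathcal F-\mathcal F\subseteq\Big\{\sum_j\theta_j\varphi_j:\ \sum_j\theta_j^2/a_j^2\le1\Big\}.\tag{3}$$
Every class has such a description, since one may take a basis of its span and $a_j=\infty$. For a resolution $r>0$, define weights, an effective dimension and an effective leverage by
$$\beta_j=\min\{1,a_j/r\},\qquad d_r=\max\Big\{1,\sum_j\beta_j\Big\},\qquad \Lambda_r=\max_{x\in[n]^2}\sum_j\beta_j\varphi_j(x)^2 .$$
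Put $\Phi=(\sqrt{\beta_j}\,\varphi_j)_j$, $A=\operatorname{diag}(\sqrt{\beta_j})$ and $\psi=A\Phi$. Then
$$\|\psi\|^2\le\|\Phi\|^2\le\Lambda_r,\qquad Q\|\psi\|^2\le\|A\|_F^2\le d_r.\tag{4}$$
Each $h\in\mathcal F-\mathcal F$ equals $\langle\vartheta_h,\psi\rangle$ for a unique vector $\vartheta_h$. Set $\|h\|_*=\|\vartheta_h\|$. Since $1\le\beta_j^{-2}\le1+r^2/a_j^2$,
$$\|h\|_Q^2\le\|h\|_*^2\le\|h\|_Q^2+r^2.\tag{5}$$

**Balanced Shuffling** Let $N=\lfloor n/4\rfloor$, so that $N\ge n/7$. For a quadruple $\omega=(i,i',k,k')$ with $i\ne i'$ and $k\ne k'$, define the exchange
$$S_\omega=\delta_{(i,k')}+\delta_{(i',k)}-\delta_{(i,k)}-\delta_{(i',k')}.$$

i. Draw independent uniform orderings $(i_t)$ and $(k_t)$ of $[n]$, and set $\pi_0(i_t)=k_t$. For $t\le 2N$, put $\omega_t=(i_{2t-1},i_{2t},k_{2t-1},k_{2t})$. For $p\in[0,1]^N$, let
$$P_p=P_{\pi_0}+\frac1n\sum_{t=1}^Np_tS_{\omega_t},\qquad R_p=R_{P_p}.$$
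Each $P_p$ is a probability measure with uniform marginals. It comes from a permutation when $p\in\{0,1\}^N$. The quadruples $\omega_{N+1},\dots,\omega_{2N}$ are never exchanged.

ii. Find a saddle point $(p^\circ,f^\circ)$ of
$$\max_{p\in[0,1]^N}\ \min_{f\in\mathcal F}R_p(f).$$
One exists because both sets are compact and convex, and $R_p(f)$ is continuous, affine in $p$ and convex in $f$.

iii. Round the fractional coordinates of $p^\circ$ by the Gram–Schmidt walk on the vectors $w_t=S_{\omega_t}(\ell'_{f^\circ}\Phi)$. Call the result $\hat p$, and output the permutation $\pi$ with $P_\pi=P_{\hat p}$.

The guarantee of [16] is as follows. Given vectors $v_t$ of norm at most 1 and a point $x^0\in[-1,1]^N$, the walk returns random signs $x_t$ in polynomial time such that $Y=\sum_t(x_t-x_t^0)v_t$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$. In particular, $\mathbb EYY^\top\preceq40\,\mathrm{Id}$. Since $\|w_t\|\le4L\sqrt{\Lambda_r}$, we obtain
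$$\mathbb E\big\|(P_{\hat p}-P_{p^\circ})(\ell'_{f^\circ}\psi)\big\|\le CL\sqrt{d_r\Lambda_r}/n.\tag{6}$$

**Fine-Tuning with the Original Loss** As in [1], the model is then trained on the shuffled dataset until it is an $\alpha$-minimizer of $R_\pi$.

### 4.1 Theoretical Analysis

**Independence at Finite Sample Size** Let $X_1,X_2,\dots$ be independent draws from $Q$, and let $Q_m$ be the empirical measure of the first $m$. The next lemma replaces the asymptotic independence argument of [1].

**Lemma 4.1.** *If $\pi$ is uniform and $\Psi$ is a convex function of a measure on the grid, then*
$$\mathbb E\,\Psi\big(Q+\tfrac14(P_\pi-Q)\big)\le\mathbb E\,\Psi(Q_n).$$

*Proof.* Give the indices $t\in[n]$ independent uniform labels in $[n]$. In each group of indices with equal labels, choose a uniform representative. Let $J(t)$ be the representative of $t$. The expected number of groups is $n(1-(1-1/n)^n)$, so by symmetry
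$$\Pr(J(t)=t')=c\,\mathbf 1\{t=t'\}+\frac{1-c}n,\qquad c=1-(1-1/n)^{n-1}\ge\tfrac12 .$$

Let $J'$ be an independent copy of $J$. Independently of both, draw independent uniform orderings $(i_t)$ and $(k_t)$, and set $\pi(i_t)=k_t$. The sequence $(i_{J(t)})_t$ assigns uniformly random distinct values to the groups, so it is i.i.d. uniform. Hence the cells $X_t=(i_{J(t)},k_{J'(t)})$ are i.i.d. with law $Q$. Averaging over $J$ and $J'$ gives
$$\mathbb E[Q_n\mid\pi]=Q+c^2(P_\pi-Q).$$
Jensen's inequality proves the claim with $c^2$ in place of $\frac14$. Finally, $\lambda\mapsto\mathbb E\Psi(Q+\lambda(P_\pi-Q))$ is convex, and it is minimal at 0 because $\mathbb EP_\pi=Q$. It is therefore nondecreasing for $\lambda\ge0$. □

**Balance and Curvature** The exchanges in step i can cancel nearly all of the error of the initial shuffle.

**Proposition 4.2.** *For every fixed $v:[n]^2\to\mathbb R^D$ with $\|v\|\le1$ and every $D\times D$ matrix $A$,*
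$$\mathbb E\min_{p\in[0,1]^N}\|A(P_p-Q)v\|\le C\|A\|_F/n .$$

*Proof.* See Appendix B. □

The quadruples that are never exchanged keep the risk curved, however $p$ is chosen.

**Proposition 4.3.** *Suppose $\Lambda_r\le n/336$. There is a random variable $V\ge0$, determined by step i, with $\mathbb EV\le CB^2d_r\Lambda_r/n^2$, such that*
$$\|h\|_*^2\le14P_p(h^2)+2r^2+2V\qquad\text{for all }h\in\mathcal F-\mathcal F,\ p\in[0,1]^N .$$

*Proof.* See Appendix C. □

**Closeness Between the Unlearned and Retrained Models** Define the local Rademacher complexity
$$\operatorname{Rad}(\rho)=\mathbb E\sup\Big\{\frac1n\sum_{t=1}^n\varepsilon_th(X_t):\ h\in\mathcal F-\hat g,\ \|h\|_Q\le\rho\Big\}.$$

**Theorem 4.4.** *Assume (A1)–(A3). The following statements hold for every dataset and every $\alpha\ge0$.*

*(a) Let $\pi$ be uniform, and let $\rho>0$ satisfy $\operatorname{Rad}(\rho)\le\mu\rho^2/L$. For $0<\delta<1$, with probability at least $1-\delta$,*
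$$\operatorname{Err}_\alpha(\pi)\le C\Big(\rho+\frac L\mu\sqrt{\frac{\log(2/\delta)}n}+\sqrt{\frac\alpha\mu}\Big).$$

*(b) Let $r>0$. Let $\pi$ be the balanced shuffle if $\Lambda_r\le n/336$, and a uniform shuffle otherwise. Then*
$$\mathbb E\operatorname{Err}_\alpha(\pi)\le C\Big(r+\frac L\mu\cdot\frac{\sqrt{d_r\min\{\Lambda_r,n\}}}{n}+\sqrt{\frac\alpha\mu}\Big).$$
*In particular, some fixed permutation satisfies this bound.*

*Proof of (a).* Put $e_f(i,k)=\ell(f(i,k),y_i)-\ell(\hat g(i,k),y_i)$ and $K=2L^2/\mu$. By (A1) and (1),
$$|e_f|\le K,\qquad Q(e_f^2)\le L^2\|f-\hat g\|_Q^2\le K\,Qe_f.\tag{7}$$

We use the following special case of [6, Theorem 3.3]. Suppose a class of functions satisfies $|e|\le K$ and $\operatorname{Var}_Qe\le K\,Qe$, and that
$$K\,\mathbb E\sup_{e:\,K\,Qe\le t}\ \frac1n\sum_{j=1}^n\varepsilon_je(X_j)\le\sqrt{t_*t}\qquad\text{for all }t\ge t_*.\tag{8}$$
Then for each $x>0$, with probability at least $1-e^{-x}$, every member of the class satisfies $Qe\le\frac87Q_ne+C(t_*/K+Kx/n)$.

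The set $\mathcal F-\hat g$ is convex and contains 0. Hence $\operatorname{Rad}(\rho')\le(\rho'/\rho)\operatorname{Rad}(\rho)\le\mu\rho\rho'/L$ for $\rho'\ge\rho$. By (7) and the contraction inequality, for $t\ge L^2\rho^2$ the left side of (8) is at most
$$KL\operatorname{Rad}(\sqrt t/L)\le2L\rho\sqrt t .$$
So (8) holds with $t_*=4L^2\rho^2$.

Define the convex function $W(\nu)=\sup_f(\frac78Q-\nu)e_f$. We have shown that $\Pr(W(Q_n)>a+bx)\le e^{-x}$ for all $x>0$, with $a=C\mu\rho^2$ and $b=CK/n$. Therefore $\mathbb E\exp((W(Q_n)-a)/(2b))\le2$. Moreover,
$$W\big(Q+\tfrac14(P_\pi-Q)\big)=\tfrac18\sup_f\,(Qe_f-2P_\pi e_f).$$
Apply Lemma 4.1 to $\exp((W-a)/(2b))$, followed by Markov's inequality. With probability at least $1-\delta$,
$$Qe_f-2P_\pi e_f\le\eta:=8a+16b\log(2/\delta)\qquad\text{for all }f\in\mathcal F.$$

An $\alpha$-minimizer $f$ has $P_\pi e_f\le\alpha$, so $\frac\mu2\|f-\hat g\|_Q^2\le\eta+2\alpha$. Taking $f=f_\pi$ and using $Qe_f\ge0$ gives $\operatorname{gap}(\pi)\le\eta/2$. Now apply (2). □

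*Proof of (b).* By (4), (5) and Cauchy–Schwarz,
$$\operatorname{Rad}(\rho)\le\rho\sqrt{2d_r/n}\qquad\text{for }\rho\ge r.\tag{9}$$
If $\Lambda_r>n/336$, apply (a) with $\rho=\max\{r,(L/\mu)\sqrt{2d_r/n}\}$ and integrate the tail bound. This proves (b) in that case. From now on, assume $\Lambda_r\le n/336$.

*Step 1: a stability estimate.* Let $f_0$ minimize $R_\nu$ over $\mathcal F$, let $p\in[0,1]^N$, and put $\zeta=\|(P_p-\nu)(\ell'_{f_0}\psi)\|$. For $f\in\mathcal F$ and $h=f-f_0$, strong convexity and (1) give
$$R_p(f)-R_p(f_0)\ge P_p(\ell'_{f_0}h)+\tfrac\mu2P_p(h^2)\ge-\zeta\|h\|_*+\tfrac\mu2P_p(h^2).\tag{10}$$
Suppose that $R_p(f)\le R_p(f_0)+\alpha'$ for some $\alpha'\ge0$. Proposition 4.3 then yields
$$\|h\|_*^2\le\frac{28}\mu\big(\alpha'+\zeta\|h\|_*\big)+2r^2+2V.$$
Solving this quadratic inequality gives
$$\|f-f_0\|_*\le C\big(r+\sqrt V+\zeta/\mu+\sqrt{\alpha'/\mu}\big).\tag{11}$$

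*Step 2: the saddle point is close to $\hat g$.* Let $p^\sharp$ attain
$$\zeta_1=\min_{p\in[0,1]^N}\|(P_p-Q)(\ell'_{\hat g}\psi)\|.$$
This point is used only in the analysis. The array $\ell'_{\hat g}\Phi$ is not random, and its norm is at most $L\sqrt{\Lambda_r}$. Proposition 4.2 therefore gives $\mathbb E\zeta_1\le CL\sqrt{d_r\Lambda_r}/n$.

The saddle point inequalities, and the fact that $R_p(\hat g)$ does not depend on $p$, give
$$R_{p^\sharp}(f^\circ)\le R_{p^\circ}(f^\circ)\le R_{p^\circ}(\hat g)=R_{p^\sharp}(\hat g).\tag{12}$$
Let $\zeta_2$ be the norm appearing in (6), and set $Z=r+\sqrt V+(\zeta_1+\zeta_2)/\mu$. Applying (11) with $(f_0,\nu,p,\alpha')=(\hat g,Q,p^\sharp,0)$ shows that $\|f^\circ-\hat g\|_*\le CZ$.

*Step 3: every fine-tuned model is close to $f^\circ$.* Apply (11) with $(f_0,\nu,p)=(f^\circ,P_{p^\circ},\hat p)$. Every $\alpha$-minimizer $f$ of $R_\pi$ satisfies $\|f-f^\circ\|_*\le C(Z+\sqrt{\alpha/\mu})$, and the exact minimizer satisfies $\|f_\pi-f^\circ\|_*\le CZ$. By Step 2 and (5),
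$$\|f-\hat g\|_Q\le C\big(Z+\sqrt{\alpha/\mu}\big).$$

*Step 4: the gap.* The affine function $p\mapsto R_p(f^\circ)$ is maximized over the cube at $p^\circ$. Its coefficient therefore vanishes at each fractional coordinate of $p^\circ$. Rounding changes only those coordinates, so $R_\pi(f^\circ)=R_{p^\circ}(f^\circ)$. By (12) and two applications of (10),
$$\begin{aligned}\operatorname{gap}(\pi)&\le\big[R_{p^\sharp}(\hat g)-R_{p^\sharp}(f^\circ)\big]+\big[R_\pi(f^\circ)-R_\pi(f_\pi)\big]\\&\le\zeta_1\|f^\circ-\hat g\|_*+\zeta_2\|f_\pi-f^\circ\|_*\le C\mu Z^2.\end{aligned}$$

Now (2) gives $\operatorname{Err}_\alpha(\pi)\le C(Z+\sqrt{\alpha/\mu})$. Proposition 4.3, Step 2 and (6) give $\mathbb EZ\le r+C(L/\mu)\sqrt{d_r\Lambda_r}/n$, which completes the proof. □

*Remark* 4.5 (*Comparison with [1]*). In (a), any $\rho>0$ with $\rho^2\ge L\operatorname{Rad}(\infty)/\mu$ is admissible. This crude choice already gives a bound of the form in [1], with the global Rademacher bound $L\operatorname{Rad}(\infty)$ in the role of $\epsilon_n$.

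*Remark* 4.6 (*Pointwise Closeness*). Suppose $\operatorname{Err}_\alpha(\pi)\le\epsilon$. By Chebyshev's inequality, $|f-g|\le\epsilon/\sqrt\delta$ outside a $\delta$-fraction of the shuffled samples, and outside a $\delta$-fraction of the grid. For additive models $f_1(u)+f_2(z)$, the same holds on the original samples with $\sqrt2\,\epsilon$ in place of $\epsilon$. Indeed, the two components of $f-g$ are orthogonal under $Q$ once the second is centered. For any class described with all $a_j=\infty$, we have $|f-g|\le\sqrt{\Lambda_r}\,\epsilon$ on the entire grid, including the original samples.

## 5 Rates and Lower Bounds

### 5.1 Explicit Rates

We take $\alpha=0$. A positive $\alpha$ adds $C\sqrt{\alpha/\mu}$ to each bound.

***Finite-Dimensional Classes***: Suppose $\mathcal F-\mathcal F$ spans a space of dimension $d\ge1$. Its leverage $\Lambda$ is the largest value of $h(x)^2/\|h\|_Q^2$ over cells $x$ and nonzero $h$ in that space. Take an orthonormal basis and $a_j=\infty$. Then $d_r=d$ and $\Lambda_r=\Lambda$, and the shuffle does not depend on $r$, so we may let $r\to0$. By (9) and Theorem 4.4, the expected errors are at most
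$$C\frac L\mu\sqrt{\frac dn}\quad\text{in (a)},\qquad C\frac L\mu\frac{\sqrt{d\min\{\Lambda,n\}}}n\quad\text{in (b)}.\tag{13}$$

***Smooth Classes***: Say that the class has smoothness $s>1$ if (3) holds with $a_j=j^{-s}$ and $|\varphi_j|\le3$. Any other fixed bound in place of 3 changes only the constants in the upper bounds. For $r\le1$ we have $d_r=O(r^{-1/s})$ and $\Lambda_r\le9d_r$. Use (9) with $r=n^{-s/(2s+1)}$ in (a), and take $r=n^{-s/(s+1)}$ in (b). The expected errors are
$$O\big(n^{-s/(2s+1)}\big)\quad\text{in (a)},\qquad O\big(n^{-s/(s+1)}\big)\quad\text{in (b)},\tag{14}$$
with constants depending only on $s$ and $L/\mu$.

### 5.2 Optimality

**Theorem 5.1.** *Let $n$ be even, and let $\ell(t,y)=(t-y)^2/2$ with $t,y\in[-1,1]$, so that $\mu=1$ and $L=2$.*

*(a) For every integer $d$ and real $\Lambda$ with $6\le d\le\Lambda\le n$, there is an instance satisfying (A1)–(A3), of dimension at most $d$ and leverage at most $\Lambda$, such that*
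$$\min_\pi\operatorname{Err}_0(\pi)\ge c\,\frac{\sqrt{d\Lambda}}n,\qquad \mathbb E_{\pi\ \mathrm{uniform}}\operatorname{Err}_0(\pi)\ge c\sqrt{\frac dn},$$
*where $c>0$ is universal.*

*(b) For every $s>1$ and all sufficiently large even $n$, there is an instance of smoothness $s$ with $\min_\pi\operatorname{Err}_0(\pi)\ge c_sn^{-s/(s+1)}$. There is also one with $\mathbb E_{\pi\ \mathrm{uniform}}\operatorname{Err}_0(\pi)\ge c_sn^{-s/(2s+1)}$. Here $c_s>0$ depends only on $s$.*

*Proof.* Choose an integer $q\ge1$, an odd integer $b\ge1$ with $(q+1)b\le n$, and $\tau\in(0,1]$. Let half of the labels be $1$ and half be $-1$. Let the feature $z$ take each of the values $1,\dots,q$ exactly $b$ times, and the value 0 on the remaining rows. Let $\mathcal F$ consist of all functions of $z$ with values in $[-\tau,\tau]$, and let $\mathcal G$ consist of the constants among them. Then $\hat g=0$.

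Let $T_j$ be the sum of the labels of the rows that receive the value $j\in[q]$ after shuffling. The minimizer $f_\pi$ is unique, and $|f_\pi(j)|=\min\{\tau,|T_j|/b\}$. By Cauchy–Schwarz,
$$\|f_\pi\|_Q=\|f_\pi\|_\pi\ge\sqrt{\frac{qb}n}\cdot\frac1q\sum_{j=1}^q\min\{\tau,|T_j|/b\}.$$
Each $T_j$ is odd. Hence every permutation satisfies
$$\operatorname{Err}_0(\pi)\ge\sqrt{qb/n}\,\min\{\tau,1/b\}.\tag{15}$$

For a uniform permutation, $\mathbb ET_j^2=b(n-b)/(n-1)\ge b/2$. A convex function of a sample sum has no larger expectation without replacement than with replacement [7, Theorem 4], so $\mathbb ET_j^4\le3b^2$. The Paley–Zygmund inequality gives $\Pr(|T_j|\ge\sqrt b/2)\ge1/48$. Therefore
$$\mathbb E\operatorname{Err}_0(\pi)\ge\frac1{48}\sqrt{qb/n}\,\min\Big\{\tau,\frac1{2\sqrt b}\Big\}.\tag{16}$$

For (a), let $b$ be the smallest odd integer that is at least $n/\Lambda$, so that $b\le3n/\Lambda$. Take $q=\lfloor d/3\rfloor-1\ge d/8$ and $\tau=1$. Then $(q+1)b\le n$, the dimension is $q+1\le d$, and the leverage is $n/b\le\Lambda$. The claims follow from (15) and (16).

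For (b), let $q\le n/2$ be a power of two, and let $b$ be the largest odd integer that is at most $n/(2q)$. Then $n/6\le qb\le n/2$. As a basis, take the normalized Walsh functions on $\{1,\dots,q\}$ together with the normalized indicator of $z=0$. These functions are bounded by $\sqrt6<3$. With $\tau=\frac12(q+1)^{-s}$, every $h\in\mathcal F-\mathcal F$ has $\|h\|_Q\le(q+1)^{-s}$, so (3) holds with $a_j=j^{-s}$. Now take $q\asymp n^{1/(s+1)}$ in (15) and $q\asymp n^{1/(2s+1)}$ in (16). □

Thus all four rates in (13) and (14) are sharp in the worst case. In these examples $f_\pi$ depends only on $z$, so the same lower bounds hold when the error is measured on the original dataset.

## 6 Limitations and Conclusion

The closeness bounds require a convex class and a strongly convex Lipschitz loss. They do not cover end-to-end training of deep networks, and we do not treat the non-strongly convex case that [1] handles under an additional assumption. Computing the balanced shuffle requires solving a convex–concave problem, and we claim no saving in running time over retraining. As in [1], the guarantees concern closeness of predictions and are not privacy certificates. We have not optimized the constants.

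Within this setting, the worst-case accuracy of unlearning by shuffling is determined up to constants for finite-dimensional and smooth classes. When the leverage is of order $d$, the guarantee improves from $(d/n)^{1/4}$ to $(d/n)^{1/2}$ for a uniform shuffle and to $d/n$ for a balanced shuffle. No choice of permutation improves the last rate.

## A Comparison Between Disjoint and Independent Quadruples

Let $U$ be uniform on the quadruples $(i,i',k,k')$ with $i\ne i'$ and $k\ne k'$. Two quadruples *meet* if they share a row or a column, and are *disjoint* otherwise. Let $M$ be the empirical measure of a uniformly random sequence of $N$ pairwise disjoint quadruples. Both $(\omega_t)_{t\le N}$ and $(\omega_t)_{N<t\le2N}$ are such sequences. Put $m=\lceil N/16\rceil\ge n/112$, and let $U_m$ be the empirical measure of $m$ independent draws from $U$.

**Lemma A.1.** *For any bounded family of nonnegative functions $H_\theta$ and real numbers $b_\theta$,*
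$$\mathbb E\sup_\theta\big[b_\theta-\tfrac16UH_\theta-MH_\theta\big]\le\mathbb E\sup_\theta\big[b_\theta-U_mH_\theta\big].$$

*Proof.* Draw independent quadruples from $U$. Accept a draw if it is disjoint from all previously accepted ones, and stop after $N$ acceptances. After $t$ acceptances, the acceptance probability $q_t$ depends only on $t$. The accepted sequence is therefore uniform, and we use it to define $M$. We use the first $m$ draws to define $U_m$. For $t<m$ we have $t<N/16$, so $q_t\ge1-8t/n\ge3/4$.

Each of the first $m$ draws is either among the first $m$ accepted draws or is rejected before the $m$-th acceptance. Given $M$, the accepted quadruples appear in uniformly random order. The first $m$ of them thus have expected counting measure $mM$.

Now condition on the accepted sequence. The expected number of rejections of a given $\omega$ between acceptances $t$ and $t+1$ is $U(\omega)/q_t$ if $\omega$ meets one of the first $t$ accepted quadruples, and zero otherwise. A quadruple meets at most four accepted quadruples. Given only $M$, it therefore meets one of the first $t$ with probability at most $4t/N$. Hence its conditional expected number of rejections before the $m$-th acceptance is at most
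$$U(\omega)\sum_{t<m}\frac43\cdot\frac{4t}N=U(\omega)\,\frac{8m(m-1)}{3N}\le\frac m6\,U(\omega).$$
It follows that $\mathbb E[U_m\mid M]\le M+U/6$ as measures. Integrate $H_\theta\ge0$ and apply Jensen's inequality to the supremum. □

## B Proof of Proposition 4.2

Let $\Theta=\{A^\top u:\|u\|\le1\}$, so that $\|Ax\|=\sup_{\theta\in\Theta}\langle\theta,x\rangle$. All suprema in this appendix are over $\theta\in\Theta$.

**Lemma B.1.** *For any vectors $x_1,\dots,x_k$ of norm at most 1 and any $c>0$,*
$$\mathbb E\sup\sum_{t=1}^k\big(\varepsilon_t\langle\theta,x_t\rangle-c|\langle\theta,x_t\rangle|\big)\le13\|A\|_F/c .$$

*Proof.* We first replace the signs by a standard Gaussian vector $\gamma$. Let $X$ be the matrix with columns $x_t$. For $l\ge1$, put
$$c_l=c\,2^{-l},\qquad\lambda_l=16/c_l^2,\qquad K_l=X^\top(XX^\top+\lambda_l\mathrm{Id})^{-1}X .$$
Then $0\preceq K_l\preceq\mathrm{Id}$, and
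$$(K_l^2)_{tt}\le(K_l)_{tt}\le\frac1{\lambda_l},\qquad\|X(\mathrm{Id}-K_l)\|_{\rm op}\le\sup_{\sigma\ge0}\frac{\sigma\lambda_l}{\sigma^2+\lambda_l}=\frac2{c_l}.\tag{17}$$
Set $\xi_0=\gamma$. Let $\eta_l$ be obtained by clipping each coordinate of $K_l\xi_{l-1}$ to $[-c_l,c_l]$, and put $\xi_l=K_l\xi_{l-1}-\eta_l$. Each $\xi_l$ is an odd, 1-Lipschitz function of $\gamma$, so it has mean zero.

We claim that $\operatorname{Cov}(\xi_l)\preceq16^{-l}\,\mathrm{Id}$. This holds for $l=0$. Assume it for $l-1$, and let $E_t$ be the event $|(K_l\xi_{l-1})_t|\ge c_l$. By (17) and Chebyshev's inequality, $\Pr(E_t)\le16^{-l}$. On the open set where $E_t$ fails, coordinate $t$ of $\xi_l$ vanishes, and so does its gradient. The Jacobian of $\xi_l$ has operator norm at most 1 almost everywhere. The Gaussian Poincaré inequality therefore gives, for every vector $u$,
$$\operatorname{Var}\langle u,\xi_l\rangle\le\mathbb E\|\nabla\langle u,\xi_l\rangle\|^2\le\sum_tu_t^2\Pr(E_t)\le16^{-l}\|u\|^2 .$$
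This proves the claim.

For every $J$, telescoping gives
$$\gamma=\sum_{l=1}^J(\mathrm{Id}-K_l)\xi_{l-1}+\sum_{l=1}^J\eta_l+\xi_J .$$
The coordinates of $\sum_l\eta_l$ have absolute value at most $c$. Hence
$$\sup\big[\langle\theta,X\gamma\rangle-c\|X^\top\theta\|_1\big]\le\sum_{l=1}^J\|AX(\mathrm{Id}-K_l)\xi_{l-1}\|+\|AX\xi_J\|.$$
By the claim and (17), the $l$-th summand has expectation at most $\|A\|_F(2/c_l)4^{-(l-1)}=8\cdot2^{-l}\|A\|_F/c$. The expectation of the last term tends to zero as $J\to\infty$. So the Gaussian version of the lemma holds with constant 8.

Finally, write $\gamma_t=\varepsilon_t|\gamma_t|$ and $\kappa=\mathbb E|\gamma_1|$. Apply the Gaussian version with $c\kappa$ in place of $c$, and use Jensen's inequality conditionally on the signs. This gives the lemma with constant $8/\kappa^2<13$. □

**Lemma B.2.** *Let $\nu$ be a probability measure on the unit ball, and let $\nu_k$ be the empirical measure of $k$ independent draws from it. Then*
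$$\mathbb E\sup\big[\tfrac12\nu|\langle\theta,x\rangle|-\nu_k|\langle\theta,x\rangle|\big]\le C\|A\|_F/k.\tag{18}$$
*If $\nu$ has mean zero and $0<c\le1$, then also*
$$\mathbb E\sup\big[\nu_k\langle\theta,x\rangle-c\,\nu|\langle\theta,x\rangle|\big]\le C\|A\|_F/(ck).\tag{19}$$

*Proof.* Let $\chi:\mathbb R\to\mathbb R$ be 1-Lipschitz and let $c'>0$. We show that
$$\mathbb E\sup\big[(\nu_k-\nu)\chi(\langle\theta,x\rangle)-c'(\nu_k+\nu)|\langle\theta,x\rangle|\big]\le\frac{26\|A\|_F}{c'k}.\tag{20}$$
By Jensen's inequality, we may replace $\nu$ by the empirical measure of an independent second sample. Exchange corresponding points of the two samples at random. This leaves the subtracted term unchanged. Splitting the supremum then bounds the left side of (20) by
$$\frac2k\,\mathbb E\sup\sum_t\big(\varepsilon_t\chi(\langle\theta,x_t\rangle)-c'|\langle\theta,x_t\rangle|\big).$$
The contraction inequality with an offset [17] states that, for real functions $a_t$ and $b$ of $\theta$,
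$$\mathbb E\sup\Big[b(\theta)+\sum_t\varepsilon_t\chi(a_t(\theta))\Big]\le\mathbb E\sup\Big[b(\theta)+\sum_t\varepsilon_ta_t(\theta)\Big].$$
Together with Lemma B.1, this proves (20).

With $\chi(t)=-|t|$ and $c'=1/3$, the bracket in (20) is $4/3$ times the bracket in (18). With $\chi(t)=t/2+c|t|/4$ and $c'=c/4$, it is half the bracket in (19). □

*Proof of Proposition 4.2.* The measure $P_p-Q$ annihilates functions of the row alone and functions of the column alone. We may therefore center $v$ so that all its row and column sums vanish, which leaves $\|v\|\le4$. After dividing by 16, both $v$ and $w(\omega):=S_\omega v$ have norm at most 1.

For $\omega=(i,i',k,k')$ drawn from $U$, the vanishing sums give
$$\mathbb E[w(\omega)\mid i,k]=-\Big(1+\frac2{n-1}+\frac1{(n-1)^2}\Big)v(i,k).$$
By Jensen's inequality,
$$U|\langle\theta,w\rangle|\ge G(\theta):=Q|\langle\theta,v\rangle|.\tag{21}$$

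Let $\pi_1$ be obtained from $\pi_0$ by making all $N$ exchanges. It is also a uniform permutation. Put $\bar v=\frac12(P_{\pi_0}+P_{\pi_1})v$, and let $M$ be the empirical measure of $\omega_1,\dots,\omega_N$. We have $Qv=0$ and
$$P_pv=\bar v+\frac1{2n}\sum_{t\le N}(2p_t-1)\,w(\omega_t).$$
The minimax theorem and $N/(2n)\ge1/14$ give
$$\begin{aligned}\min_p\|AP_pv\|&=\sup\Big[\langle\theta,\bar v\rangle-\frac N{2n}M|\langle\theta,w\rangle|\Big]\\&\le\sup\Big[\langle\theta,\bar v\rangle-\frac{G(\theta)}{42}\Big]+\frac1{14}\sup\Big[\frac{G(\theta)}3-M|\langle\theta,w\rangle|\Big].\end{aligned}$$

For the first supremum on the last line, use convexity and apply Lemma 4.1 to $\pi_0$ and $\pi_1$. By (19), its expectation is at most
$$4\,\mathbb E\sup\big[Q_n\langle\theta,v\rangle-G(\theta)/168\big]\le C\|A\|_F/n .$$

For the second, use (21), and then Lemma A.1 with $H_\theta=|\langle\theta,w\rangle|$ and $b_\theta=\frac12UH_\theta$. By (18), its expectation is at most $C\|A\|_F/m\le C\|A\|_F/n$. □

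## C Proof of Proposition 4.3

*Proof.* All suprema here are over $h\in\mathcal F-\mathcal F$, so $|h|\le B$. With $m$ as in Appendix A, the hypothesis gives $\Lambda_r\le m/3$. We first prove
$$\mathbb E\sup\big[(Q-Q_m)(h^2)-\tfrac13\|h\|_*^2\big]\le648\,B^2d_r\Lambda_r/m^2.\tag{22}$$
The argument follows the PAC-Bayesian method of [10].

Set $\lambda=1/(18B^2)$ and $\sigma^2=3/(\lambda m)$. For $\vartheta\in\mathbb R^D$, define
$$Y_\vartheta=\langle\vartheta,\psi\rangle^2-\sigma^2\|\psi\|^2,\qquad T(\vartheta)=m\lambda(Q-Q_m)Y_\vartheta-m\lambda^2Q(Y_\vartheta^2).$$
We have $-\lambda Y_\vartheta\le3\Lambda_r/m\le1$, and $e^y\le1+y+y^2$ for $y\le1$. Hence $Qe^{-\lambda Y_\vartheta}\le\exp(-\lambda QY_\vartheta+\lambda^2Q(Y_\vartheta^2))$. By independence, $\mathbb Ee^{T(\vartheta)}\le1$ for every $\vartheta$.

Let $\Xi=\log\int e^T\,d\mathcal N(0,\sigma^2\mathrm{Id})$. Fubini's theorem and Jensen's inequality give $\mathbb E\,\Xi\le0$. The Gibbs variational inequality gives, simultaneously for all $h$,
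$$\int T\,d\mathcal N(\vartheta_h,\sigma^2\mathrm{Id})\le\Xi+\frac{\|h\|_*^2}{2\sigma^2}.\tag{23}$$
Under $\mathcal N(\vartheta_h,\sigma^2\mathrm{Id})$, the mean of $Y_\vartheta$ at each cell is $h^2$. Its second moment is
$$h^4+4h^2\sigma^2\|\psi\|^2+2\sigma^4\|\psi\|^4\le3B^2h^2+4\sigma^4\|\psi\|^4 .$$
By (4), $Q\|\psi\|^4\le d_r\Lambda_r$. Dividing (23) by $m\lambda$ therefore yields
$$(Q-Q_m)(h^2)\le\tfrac16\|h\|_Q^2+\tfrac16\|h\|_*^2+\frac{648B^2d_r\Lambda_r}{m^2}+\frac\Xi{m\lambda}.$$
Since $\|h\|_Q\le\|h\|_*$, this proves (22).

Now let $M$ be the empirical measure of $\omega_{N+1},\dots,\omega_{2N}$. Put $H_h(i,i',k,k')=h(i,k)^2$, and define
$$V=\sup\big[\tfrac56\|h\|_Q^2-\tfrac13\|h\|_*^2-MH_h\big].$$
Taking $h=0$ shows that $V\ge0$. Under $U$, the cell $(i,k)$ has law $Q$. Lemma A.1 with $b_h=\|h\|_Q^2-\frac13\|h\|_*^2$, followed by (22), gives $\mathbb EV\le CB^2d_r\Lambda_r/n^2$.

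Every $P_p$ gives mass $1/n$ to the cell $(i,k)$ of each of these $N\ge n/7$ quadruples. By the definition of $V$ and (5),
$$7P_p(h^2)\ge MH_h\ge\tfrac56\|h\|_Q^2-\tfrac13\|h\|_*^2-V\ge\tfrac12\|h\|_*^2-r^2-V .$$
Rearranging proves the proposition. □
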